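# STACKS WITHOUT SNAPSHOTS: TRANSFORMERS CAN FORGET WHAT WAS POPPED BUT NOT WHAT WAS DEQUEUED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer can update a stack exactly when every action is followed by a complete snapshot. We ask which memories need such snapshots. Given only $n$ actions, can a causal Transformer reproduce what an arbitrary Transformer would compute on the current contents? For a stack, it can. Any $L$-layer model can be run exactly on the surviving entries with $L+2$ layers, $O(\log^3 n)$ times the size, and no added tokens. If erasures name the new height, $L+1$ layers suffice, and this is optimal for every $L$. Masking cannot achieve this in place: with $c$ copies of entries per position, selecting the survivors takes queries of $n^{1/c}$ bits, up to factors polynomial in $c$ and $\log n$. For a queue, no comparable simulation exists. There is a two-layer model of polylogarithmic size whose simulation at polylogarithmic size requires $\Omega(\log^{1/3} n)$ layers. Between these cases, a memory whose removals skip the $R$ newest entries can dispense with snapshots if and only if $R$ is polylogarithmic. The lower bounds use no complexity assumptions.

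## 1 INTRODUCTION

The context of a Transformer only grows, while the state it describes can shrink. A search abandons a branch, a procedure returns, or a buffer discards its oldest item. The corresponding tokens remain visible, and a reliable model must compute as though they were gone.

Anonymous (2027) study this requirement, called *history invariance*, for stacks. They construct a Transformer that updates a stack exactly when each action is followed by a complete snapshot. Their maze and Sudoku diagnostics also ask pretrained models about entries that survive a restore or rollback, operations for which they give no construction. Snapshots are expensive: $n$ actions can produce $\Theta(n^2)$ tokens. This raises two questions. Can the snapshots be dropped, and does it matter that the memory is a stack?

Earlier constructions recover the top of a stack from its actions (Yao et al., 2021). Methods that isolate a whole state from its history use an external mask or delete part of the context (Sartran et al., 2022; Phua et al., 2026; Salishev, 2026). We ask whether ordinary causal attention can provide this isolation by itself. We fix an arbitrary Transformer, the *reader*, that expects only the current contents. We then ask what a second Transformer needs in order to produce the same output from the actions.

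The answer has three parts:

- **A stack needs no snapshots.** Every reader can be run from PUSH, POP and rollback actions with at most three additional layers and polylogarithmic overhead in size.
- **Selecting the survivors requires copying them.** No attention mask with short queries separates surviving tokens from popped ones in place. We determine the trade-off between copies and query length.
- **Removal far below the top cannot be simulated.** For a queue, even a two-layer reader cannot be run at any constant depth and polylogarithmic size. The same holds for every length-determined rule that reaches more than polylogarithmically far below the top.

The two memories thus pose opposite difficulties. In a stack, hidden states remain valid but the survivors are hard to select. In a queue, the survivors are easy to select but their hidden states become invalid. A shallow Transformer can overcome only the first difficulty.

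## 2 REPRESENTING A STACK WITHOUT SNAPSHOTS

### 2.1 An action-only task

A trace $a_1\cdots a_t$, with $t\le n$, acts on an initially empty list. Its contents after $t$ actions are $S_t$, oldest first, and its height is $h_t=|S_t|$. The action $\mathsf{PUSH}(x)$ appends $x$. We consider three formats for erasure.

- **Cut format.** $\mathsf{CUT}(h)$ keeps the first $h$ entries, where $h$ is at most the current height.
- **Pop format.** $\mathsf{POP}$ removes the last entry, if there is one.
- **Savepoint format.** $\mathsf{SAVE}$ opens a savepoint. $\mathsf{ROLLBACK}$ erases everything pushed since the latest open savepoint, and $\mathsf{RESTORE}$ does the same and closes it. Both require an open savepoint.

A Transformer $M'$ *runs* a reader $M$ if

$$M'(a_1\cdots a_t)=M(S_t) \tag{1}$$

for every trace that ends in a PUSH. The reader sees positions $1,\dots,h_t$. A question about the stack can be pushed on top and erased afterwards, so Equation 1 covers arbitrary readouts. It implies history invariance.

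**Architecture.** The initial state of a position depends on its token and index. Each layer has $H$ heads. A head derives from each state a query $q_t$, key $k_t$ and value $v_t$ in $\mathbb Z^d$, with entries of magnitude at most $2^p$, where $p\ge\log(nd)$. Logarithms have base two.

- A *hard* head returns $v_j$ for the last $j\le t$ that maximizes $q_t\cdot k_j$.
- A *soft* head returns $\sum_{j\le t}\lfloor e^{\lambda q_t\cdot k_j}\rfloor v_j$, for a fixed $\lambda>0$. Its weights must not exceed $2^p$.

A constant value coordinate supplies the normalizer, so soft heads give fixed-point softmax. The new state is a function of the old state and the head outputs, and the answer is a function of the final state at the last position. As in Chen et al. (2024), position-wise maps are arbitrary and the *size* is $Hdp$. Appendix D.4 extends the size lower bounds to exact softmax with rounded outputs.

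### 2.2 A constructive solution

While an entry survives, everything below it is unchanged. The reader's states at that entry can therefore be computed when it is pushed. The difficulty is to attend to exactly the survivors, because a key is written before its entry's fate is known.

We divide time into dyadic blocks and repeat each block in the positions that follow it. These later positions know which entries survived to the end of the block. Any subsequent erasure acts on those entries through a single threshold. A query can cover the history with $O(\log n)$ repeated blocks and supply one threshold for each.

**Theorem 1 (Exact execution on the stack).** *Every $L$-layer reader of size $\sigma$ is run by a Transformer of size $O(\sigma\log^3 n)$ with $L+1$ layers in the cut format, $L+2$ layers in the pop format, and $L+3$ layers in the savepoint format.*

Refreshing the copies after each layer would double the depth. Instead, every copy recomputes its own state by attending as the original entry would (Appendix A).

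Snapshots are a special case of the cut format: an opening bracket acts as $\mathsf{CUT}(0)$ and the following tokens as pushes. With snapshots, any memory therefore costs at most one additional layer.

### 2.3 The additional layer cannot be absorbed

A deep model might be expected to do the bookkeeping alongside its other work. This fails at every depth.

**Theorem 2 (One layer is necessary).** *For all $L\ge1$ and $n$, there is an $L$-layer, one-head reader of size $O(\log n)$ such that every $L$-layer Transformer running it in the cut or pop format has size at least $n^{1/(5L^2)}/2^{O(L)}$.*

The cost of the cut format is thus exactly one layer. The proof is in Appendix D.

## 3 SELECTING THE SURVIVING ENTRIES

Theorem 1 stores about $\log n$ entries at every position. We next ask whether better keys could make these copies unnecessary.

A *selection scheme* with $c$ slots and $b$-bit queries operates on PUSH/POP traces of length at most $n$. Position $t$ computes, as arbitrary functions of $a_1\cdots a_t$, a query $\ell_t\in\{0,1\}^b$ and at most $c$ copies. A copy names a push $j\le t$ and specifies which queries select it. For every $t$, the copies at positions up to $t$ that $\ell_t$ selects must name exactly the surviving pushes. This allows any number of preceding layers, unlimited keys, and any comparison between queries and keys.

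**Theorem 3 (Copies versus query length).** *For $n\ge2$ and $c\ge1$, the least $b$ for which a selection scheme exists satisfies*

$$\frac{\lfloor (n/2)^{1/c}\rfloor}{8c^3}-1\;\le\; b\;\le\; O\!\left(c\,n^{1/c}\log n\right).$$

Masking popped tokens in place is the case $c=1$, and requires $\Omega(n)$-bit queries. With polylogarithmic queries, $\Theta(\log n/\log\log n)$ slots are necessary and sufficient. The proof shows that most pushes must be copied again at each of $c$ time scales (Appendix C).

Theorem 3 concerns selection and is not a size bound for all Transformers. For example, a POP can cancel an entry's contribution to a soft head by subtracting it. That shortcut does not apply to a hard head, or to a rollback that erases many entries at once.

## 4 REMOVING ENTRIES BELOW THE TOP

We now vary the memory. A *removal rule* is a function $r$ with $0\le r(h)<h$. On a list of height $h\ge1$, the action $\mathsf{REMOVE}$ deletes the entry that has $r(h)$ newer entries. It leaves an empty list unchanged.

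A stack has $r(h)=0$ and a queue has $r(h)=h-1$. Between them lies the *$R$-buffered stack*, with $r(h)=\min(R,h-1)$. The *reach* of a rule is $\max_{h\le n/3}r(h)$.

### 4.1 A two-layer reader can require unbounded depth

**Theorem 4 (Deep removal).** *Fix a removal rule of reach $R$ and an integer $K\ge1$. There is a two-layer reader with $K+1$ heads and size $O(K\log n)$ such that every Transformer with at most $K$ layers that runs it has size at least*

$$R^{1/(5K^2)}/2^{O(K)}.$$

In the hard instance, the number of removals encodes a question about a chain of tables. The removals occur beneath the tables, so the reader learns the question before it processes them. It can then assign every possible chain of lookups to a separate position and check all chains at once. In the trace, those positions are processed before the removals occur. We show that nothing they precompute helps (Appendix D).

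### 4.2 Polylogarithmic reach is the threshold

**Proposition 5 (Shallow removal).** *For the $R$-buffered stack, every $L$-layer reader of size $\sigma$ is run with $L+4$ layers and size $O(\sigma(R+\log n)\log^2 n)$.*

Call a rule, which may depend on $n$, *snapshot-free* if every family of readers of constant depth and polylogarithmic size can be run at constant depth and polylogarithmic size.

**Corollary 6.** *Every snapshot-free rule has polylogarithmic reach. The $R$-buffered stack is snapshot-free if and only if $R\le(\log n)^{O(1)}$. For a queue, there is a family of two-layer readers of polylogarithmic size that cannot be run at polylogarithmic size with $o(\log^{1/3}n)$ layers.*

## 5 DISCUSSION AND CONCLUSION

Whether history invariance is representable from actions alone depends on the order of erasure. For stacks and savepoints, whatever a small Transformer computes on the current state can also be computed from the history. For a queue this is false, although the surviving entries form an interval of pushes. Snapshots, generated intermediate steps, or external recomputation then supply something that constant additional depth cannot.

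These results concern exact computation in one forward pass. They do not show that training finds the construction, and the hard readers are designed for the proofs. Two quantitative gaps remain. We do not know whether the pop format costs one layer or two, and we do not claim that the factor $\log^3 n$ or the exponent in Theorem 4 is optimal.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked. It reports no experiments.

## REFERENCES

Anonymous. Work on stacks: Transformers can do pushdown updates but struggle to learn them. Under review at *ICLR*, 2027.

M. Babka, J. Bulánek, V. Čunát, M. Koucký, and M. Saks. On online labeling with polynomially many labels. arXiv:1210.3197, 2012.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

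E. Cohen, H. Kaplan, and T. Milo. Labeling dynamic XML trees. In *PODS*, 2002.

C. Cundy and S. Ermon. SequenceMatch: Imitation learning for autoregressive sequence modelling with backtracking. In *ICLR*, 2024.

M. Li, S. Liu, D. Fu, H. Wang, Y. Xia, H. Li, H. Yan, and P. Li. KVEraser: Learning to steer KV cache for efficient localized context erasing. arXiv:2606.17034, 2026.

W. Merrill and A. Sabharwal. Exact expressive power of Transformers with padding. In *NeurIPS*, 2025.

M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 1981.

M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM Journal on Computing*, 2006.

Y. J. Phua, T. Ribeiro, T. Nguyen, and K. Inoue. Can Transformers learn to verify during backtracking search? arXiv:2605.22221, 2026.

S. Salishev. Transcript-managed Transformers: Monotone multi-agent collapse and universality with two pop-enabled transcripts. arXiv:2607.29496, 2026.

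L. Sartran, S. Barrett, A. Kuncoro, M. Stanojević, P. Blunsom, and C. Dyer. Transformer Grammars: Augmenting Transformer language models with syntactic inductive biases at scale. *TACL*, 2022.

S. Yao, B. Peng, C. Papadimitriou, and K. Narasimhan. Self-attention networks can process bounded hierarchical languages. In *ACL*, 2021.

## A TASK, CONSTRUCTION, AND PROOF

### A.1 Survival is a threshold condition

Give each push and each erasing action a *level* $u_t\in[-n,n]$.

- In the cut format, $u_t=h_t$. The level of a CUT is its argument.
- In the pop format, $u_t$ is the number of pushes minus the number of pops up to time $t$.
- In the savepoint format, let $o_t$ be the number of savepoints open just before time $t$. A push has level $o_t$, and a ROLLBACK or RESTORE has level $o_t-1$.

Let $\mu(a,b)$ be the least level of an erasing action in $(a,b]$, or $n$ if there is none. Then

$$\text{push } j \text{ survives at time } t\ge j \iff u_j\le\mu(j,t). \tag{2}$$

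For cuts this is immediate. For pops, no POP is vacuous while entry $j$ is present, so the entry leaves when the level first falls below $u_j$. For savepoints, it leaves at the first return to one of the $u_j$ savepoints that were open when it was pushed. That is the first later erasure of level below $u_j$.

### A.2 Restricting a head

**Lemma 7.** *Suppose every position holds a tag of $O(1)$ integers and one further number, all in $[-n,n]$. Suppose the querying position holds a target tag and an interval. Then $O(\log n)$ heads in one layer, of dimension $O(d)$ and precision $O(p)$, compute a given head restricted to the visible positions that have the target tag and a number in the interval. For a hard head, they also return the winning score or report that no position qualifies.*

*Proof.* First consider tags alone. Add $-3d\,2^{2p}\|\tau_j-\tau\|^2$ to the score, where $\tau_j$ is the tag and $\tau$ the target. Expanding the square requires $O(1)$ additional coordinates. Matching scores are unchanged. Every other score is negative and smaller than all matching scores, so it gets soft weight zero and loses to any match in a hard head. Appending the tag and key to the value lets the querying position check the match and recompute the score.

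The interval is a disjoint union of dyadic intervals, at most two of each length. Membership of $u$ in a dyadic interval of length $2^i$ is an equality test on $\lfloor u/2^i\rfloor$, which we append to the tag. Use two heads for each $i$, and give an unused head an impossible target. Add the soft outputs. Among hard outputs, take the greatest score and break ties by a position index carried in the value. ∎

### A.3 Delayed blocks

Fix integers $\beta\ge2$ and $c\ge1$ with $\beta^c\ge n$. For $0\le i<c$, an *$i$-block* is an interval $I=((a-1)\beta^i,a\beta^i]$ with $a\ge1$. Write $e_I=a\beta^i$ for its end.

Slot $i$ of position $t$ has *source* $j=t-\beta^i+1$. The slots with sources in $I$ therefore occupy positions $e_I,\dots,e_I+\beta^i-1$, each of which sees all of $I$. Call $I$ *ready at $t$* if $e_I+\beta^i-1\le t$. Let $\mathcal P(t)$ be the set of maximal ready blocks.

**Lemma 8.** *$\mathcal P(t)$ partitions $\{1,\dots,t\}$ and contains at most $2\beta$ blocks of each scale.*

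*Proof.* Ready blocks lie in $\{1,\dots,t\}$, every singleton in that range is ready, and any two blocks are nested or disjoint. This gives the partition. A maximal ready $i$-block with $i<c-1$ has a parent that is not ready, so it lies in $(t-2\beta^{i+1},t]$. There are at most $2\beta$ such blocks. At the top scale there are at most $n/\beta^{c-1}\le\beta$. ∎

Call slot $i$ *flagged* if its source $j$ is a push with $u_j\le\mu(j,e_I)$, where $I$ is the $i$-block containing $j$. For an $i$-block $I\in\mathcal P(t)$ and $j\in I$, Equation 2 gives

$$j\text{ is a push surviving at }t\iff \text{the slot } i\text{ with source } j\text{ is flagged, and } u_j\le\mu(e_I,t). \tag{3}$$

### A.4 Proof of Theorem 1

Take $\beta=2$ and $c=\lceil\log n\rceil$.

**Levels.** In the pop and savepoint formats, one layer computes the levels by counting actions with soft heads of score zero. In the cut format, the levels of erasures are already in the tokens.

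**Bookkeeping.** In the next layer, each slot with source $j\ge1$ reads:

- the action $a_j$, together with its level if already computed;
- $\mu(0,j)$, and $\mu(j,e_I)$ for its own block $I$;
- $\mu(e_J,j)$ for every $J\in\mathcal P(j)$;
- in the cut format, the position $s$ and argument $u_s$ of the last CUT up to $j$, with $s=u_s=0$ if there is none.

Each read is a hard head restricted to a known interval of visible positions. There are $O(\log n)$ slots and $O(\log n)$ reads per slot, so Lemma 7 uses $O(\log^3n)$ heads.

In the cut format, the slot now knows $u_j=h_j=u_s+j-s$. In the pop format, it knows $h_j=u_j-\min(0,\mu(0,j))$. In every format, it knows its flag.

**Attending to survivors.** Give each slot its flag and block index as a tag, and its source's level as a number. By Equation 3 and Lemmas 7 and 8, a slot with source $j$ can apply any head to exactly one copy of each entry of $S_j$, using $O(\log^2n)$ heads. These copies are visible because the blocks are ready at $j$. Soft outputs from different blocks are added. Hard outputs are compared by score and then by source index, which agrees with stack order.

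In the savepoint format, we use one such layer to count the entries of $S_j$ and obtain $h_j$. The three formats have now used one, two and three layers, respectively.

**Induction.** For a push $j$, let $z_j^l$ be the reader's state at the last position of $S_j$ after $l$ layers. We claim that after $l$ further layers, every slot with source $j$ holds $z_j^l$. Slots whose source is not a push use zero keys and values and select nothing.

The claim holds for $l=0$, since the slot knows the symbol and its height. If push $j'$ survives at time $j$, then $S_{j'}$ is a prefix of $S_j$. By causality, the reader's state at that entry of $S_j$ is $z_{j'}^l$, which the selected copy holds. Applying each of the reader's heads as above gives exactly its output on $S_j$. The reader's position-wise map then gives $z_j^{l+1}$.

Each layer uses $O(H\log^3n)$ heads. Slot $0$ at position $t$ has source $t$, so it ends with $z_t^L$ and outputs $M(S_t)$. ∎

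### A.5 Proof of Proposition 5

Split the list into a *buffer*, consisting of its newest $\min(h_t,R)$ entries, and a lower part. By induction on $t$, the buffer consists of the most recent $\min(h_t,R)$ pushes. The lower part is a stack.

Two layers compute the push count $m_t$, the height $h_t$ as in the pop format, and the last $R+1$ pushed symbols. Define a derived action at time $t$. If $a_t$ is a push and $h_t>R$, the derived action pushes the symbol of push number $m_t-R$. Otherwise it is POP. This trace produces the lower part: a push with $h_t\le R$ becomes a POP on an empty stack, as does a removal from the buffer.

Apply the pop-format construction to the derived trace. In parallel, position $t$ maintains the reader's states for its buffer entries. These attend to the lower part through $\mathcal P(t)$, using $O(RH\log^2n)$ heads per layer. Their attention to one another is computed within the position. The last buffer entry gives the answer, and for $R=0$ Theorem 1 applies directly. ∎

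## B RELATED WORK

**Stacks in Transformers.** Yao et al. (2021) use depth counts to locate the top of a stack. We use that idea for the levels, and Lemma 7 uses the standard squared-distance score that also appears in Anonymous (2027). Sartran et al. (2022), Cundy & Ermon (2024) and Phua et al. (2026) hide closed constituents, backspaced tokens and earlier search states, respectively, with externally computed masks. Salishev (2026) studies an external pop operation for models with a fixed visible window. Theorem 1 compiles such an operation into causal attention over the full history, for every reader.

**Data structures.** Our block schedule adapts the logarithmic method of Bentley & Saxe (1980), with the delayed rebuilding of Overmars & van Leeuwen (1981). The case $c=1$ of Theorem 3 is close to the linear lower bound for persistent ancestry labels of Cohen et al. (2002). Bounds for online labeling concern order-preserving labels that can be rewritten (Babka et al., 2012). Theorem 3 allows arbitrary comparisons, but its copies cannot be revised. Charging separate time scales separately follows the approach of Pătraşcu & Demaine (2006).

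**Depth lower bounds and erasure.** Lemma 9 adapts the composition task and indistinguishability argument of Chen et al. (2024), who separate $K$-layer decoders from $O(\log K)$-layer encoders. We index tables by complete paths and interleave many instances. This leaves room for positions that enumerate candidate answers, a use of padding familiar from Merrill & Sabharwal (2025). The result is a gap of two layers against arbitrarily many between two causal models. It is well known that erasing a span invalidates the cached states after it, and Li et al. (2026) learn an approximate repair. Theorem 4 shows that no small causal Transformer of constant depth can make the repair exactly for all readers, even if its cache is designed for that purpose.

## C PROOF OF THEOREM 3

**Upper bound.** Use the flagged slots of Appendix A.3 with $\beta=\lceil n^{1/c}\rceil$. The query lists $t$ and $\mu(e_I,t)$ for the at most $2c\beta$ blocks $I\in\mathcal P(t)$. Equation 3 gives the selection rule.

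**A random trace.** Put $m=\lfloor(n/2)^{1/c}\rfloor$ and $\delta=1/(4c^2)$. An *episode* of order $0$ is one push. An episode of order $i$ consists of $m$ episodes of order $i-1$, its *children*. After each child, toss an independent coin. With probability $\delta$, *erase* the child by popping all its surviving pushes, and otherwise *keep* it.

The trace is one episode of order $c$. It has $m^c$ pushes and length at most $n$. Each push is erased with probability at most $c\delta$, so the expected length is at most $(1+c\delta)m^c$.

**Few children are certified.** The *label* of an episode is the query at its last position. Fix an episode and condition on the coins before it. For $\ell\in\{0,1\}^b$, call a child *$\ell$-critical* if, given all earlier coins, erasing it would make the label $\ell$ impossible for the episode. This is determined before the child's own coin is tossed. Call a child *certified* if it is critical for the label that actually occurs.

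If the label is $\ell$ and at least $x$ children are $\ell$-critical, then the first $x$ of them were all kept. This has probability at most $(1-\delta)^x$. Summing over $\ell$, the expected number of certified children is at most

$$\int_0^\infty\min(1,2^be^{-\delta x})\,dx\le\frac{b+1}{\delta}.$$

At each order, the expected fraction of pushes lying in certified children is therefore at most $\eta=(b+1)/(\delta m)$.

**Other survivors are copied.** Suppose push $j$ survives the whole trace and lies in an uncertified child of an episode with label $\ell$. Some other outcome of the coins agrees through the end of this child, erases it, and still produces the label $\ell$. In that outcome $j$ is erased, so $\ell$ selects no copy of $j$ written up to the end of the child. The actual trace must therefore contain a copy of $j$ after the child ends and no later than the end of the episode.

For fixed $j$, these intervals are disjoint across the $c$ orders and lie after $j$. Position $j$ also holds a copy of $j$, by correctness at time $j$. The expected number of copies is thus at least $m^c\big(1+c(1-c\delta-\eta)\big)$. Each position holds at most $c$ copies, so

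$$1+c(1-c\delta-\eta)\le c(1+c\delta).$$

Hence $c\eta\ge1-2c^2\delta=1/2$, which gives $b+1\ge m/(8c^3)$. ∎

## D DEPTH LOWER BOUNDS

### D.1 A chain of tables

Given the queries of a position in one layer, the *summary* of an earlier prefix records its partial sum for each soft head, and its best score and associated value for each hard head. A Transformer has *bandwidth* $B$ if $B$ bits suffice for such a summary, and also for one position's head outputs in one layer. We can always take $B=O(Hdp)$.

Fix positive integers $K,B,G$, and put $g=16KB\cdot8^K$ and $X=g^K$. Define address sets

$$A_1=[G]\times[X]\times[g],\qquad A_{i+1}=A_i\times[X]\times[g],\qquad N_i=|A_i|=G(Xg)^i.$$

An instance consists of tables $f_i:A_i\to[X]$ for $1\le i\le K$, a root $\rho\in[X]$, and a question $y=(s,w_1,\dots,w_K)$ in $Y=[G]\times[g]^K$. Its addresses are

$$\alpha_1=(s,\rho,w_1),\qquad \alpha_{i+1}=(\alpha_i,f_i(\alpha_i),w_{i+1}),$$

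and its answer is $f_K(\alpha_K)$.

An *admissible encoding* consists, in order, of:

1. a fixed string;
2. the tables $f_K,\dots,f_1$, with one token per entry, determined by its address and value, in a fixed order;
3. a *middle* of fixed length at most $G$, depending only on $\rho$;
4. a nonempty *tail*, depending only on $y$.

We require the tails to have at most $2|Y|$ distinct nonempty prefixes in total. We call these prefixes *nodes*. The state of a node means the state at its last token.

**Lemma 9.** *No $K$-layer Transformer of bandwidth $B$ answers every instance under an admissible encoding.*

*Proof.* Put $\varepsilon=8KB/g=8^{-K}/2$. Densities are relative to the uniform distribution.

At stage $i\in\{0,\dots,K-1\}$ we will have lists $F_1,\dots,F_i$, where $F_j$ contains $X/4$ choices for $f_j$. A *setting* is a tuple $(f_i,\dots,f_1,\rho)\in F_i\times\dots\times F_1\times[X]$. A *front* is a tuple $(f_K,\dots,f_{i+1})$, read together with the fixed string. Let $C_{i+1}$ be the set of addresses $\alpha_{i+1}$ arising from a setting and a question. We construct the lists and a set $U_i$ of fronts such that:

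- **(a)** for each setting and node, the node's state after $i+1$ layers is the same for all fronts in $U_i$;
- **(b)** $|C_{i+1}|\ge8^{-i}N_{i+1}$;
- **(c)** $U_i$ has density at least $2^{-\varepsilon N_{i+1}}$.

**Choosing tables.** We first establish (b) and find a set $V$ of fronts, of density at least $2^{-\varepsilon N_{i+1}/2}$, with the following property.

> $(*)$ A node's state after $i$ layers depends neither on the front in $V$ nor on the first component of the setting.

For $i=0$, take all fronts. Then $C_1=A_1$, and $(*)$ holds because the middle has fixed length.

For $i\ge1$, put $\Delta=\varepsilon N_i\ge2$ and view $U_{i-1}$ as a set of pairs consisting of a front and a table $f_i$. Retain the fronts that are paired with at least a $2^{-\Delta-1}$ fraction of all tables. By (c), they have density at least $2^{-\Delta-1}$.

Choose the members of $F_i$ one at a time. Call a table *fresh* if, on at least half of the addresses in $C_i$, its value differs from those of all tables chosen so far. A uniform table repeats an earlier value at each address independently with probability at most $1/4$. By Hoeffding's inequality, it fails to be fresh with probability at most

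$$e^{-|C_i|/8}\le2^{-\Delta-2},$$

since $|C_i|/8\ge8^{-i}N_i\ge16\Delta$. Every retained front is therefore paired with a set of fresh tables of density at least $2^{-\Delta-2}$. By averaging, some fresh table is paired with at least a $2^{-\Delta-2}$ fraction of the retained fronts. Choose it and retain only those fronts.

After $X/4$ choices, the remaining set $V$ satisfies $V\times F_i\subseteq U_{i-1}$, so (a) for stage $i-1$ gives $(*)$. Its density is at least

$$2^{-(\Delta+1)-(X/4)(\Delta+2)}\ge2^{-X\Delta}=2^{-\varepsilon N_{i+1}/g}\ge2^{-\varepsilon N_{i+1}/2}.$$

Each chosen table contributes at least $|C_i|/2$ new pairs $(\alpha,f_i(\alpha))$ with $\alpha\in C_i$. Since $w_{i+1}$ is free, $|C_{i+1}|\ge|C_i|Xg/8$. This proves (b).

**Fixing one more layer.** Partition $V$ according to two records.

The first record contains all head outputs, in all $K$ layers and under all settings, of the middle tokens and the tokens of $f_i,\dots,f_1$. By causality, a token of $f_j$ depends only on the front and $(f_i,\dots,f_j)$. Table $j$ therefore contributes at most $N_jX^{i-j+1}=GX^{i+1}g^j$ cases, and the middle contributes at most $GX^{i+1}$. The total is at most $2GX^{i+1}g^i=2N_{i+1}/g$ cases, each taking $KB$ bits.

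The second record contains the front's summaries for the queries that nodes make in layer $i+1$. By $(*)$, these queries depend only on the node and on the setting without its first component. There are at most $2|Y|X^i=2GX^{i+1}\le2N_{i+1}/g$ cases, each taking $B$ bits.

Together the records take at most $4KBN_{i+1}/g=\varepsilon N_{i+1}/2$ bits. The largest class $U_i$ thus satisfies (c).

A node's state after layer $i+1$ is determined by the front's summary and by the states after $i$ layers of all tokens following the front, up to the node itself. For a fixed setting, the two records and $(*)$ make these constant on $U_i$. This proves (a).

**Conclusion.** At stage $K-1$, a front is a single table $f_K$. If the Transformer is correct, (a) forces all tables in $U_{K-1}$ to agree on $C_K$. Their density is then at most $X^{-|C_K|}\le2^{-16\varepsilon N_K}$, contradicting (c). ∎

### D.2 Proof of Theorem 2

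Take $K=L$, and let $B$ be the largest positive integer for which $g^{5K^2}\le n$. If there is none, the claimed bound is trivial. Put $G=2X$.

Push the table entries. For the middle, push $X$ dummy symbols, pop $\rho$ of them, and push $X-\rho$ more. For the tail, push $y$. In the cut format, write each POP as the corresponding CUT. This encoding is admissible and has length at most $4N_K\le g^{5K^2}\le n$.

The final height is $\sum_iN_i+2X-2\rho+1$. The reader's last position therefore knows $\rho$ from its index and $y$ from its symbol. In layer $i$, one hard head reads $f_i(\alpha_i)$ from its known position. After $L$ layers, the reader has the answer.

A Transformer that runs this reader answers every instance. If it has $L$ layers, Lemma 9 shows that its bandwidth is at least $B+1>n^{1/(5L^2)}/(16L\cdot8^L)$. ∎

### D.3 Proofs of Theorem 4 and Corollary 6

**The trace.** Choose $h\le n/3$ with $r(h)=R$. Let $B$ be the largest positive integer for which $g^{5K^2}\le R$. Again, the bound is trivial if there is none. Put $G=X^{K+1}+1$ and number the questions $1,\dots,|Y|$.

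The *payload* consists of the tables, the root, and one *worker* symbol for each tuple $(x_0,\dots,x_K)\in[X]^{K+1}$. Its length $P$ satisfies

$$P+|Y|\le2N_K+G+|Y|\le4N_K\le8g^{2K(K+1)}\le g^{5K^2}\le R.$$

Push $h-P$ dummies and then the payload, so that the height is $h$. Each payload symbol also carries the height at which it was pushed. For question $y$, append the tail

$$\big(\mathsf{REMOVE},\ \mathsf{PUSH}(?)\big)^y.$$

Every removal occurs at height $h$ and deletes the entry at position $h-R$. Since $P+|Y|\le R$, this entry is always a dummy below the payload. The payload thus moves down by exactly $y$ positions.

The trace has length at most $h+2|Y|\le n$. The root and workers form a middle of length $G$, and there are $2|Y|$ nodes, so the encoding is admissible.

**The reader.** Each worker subtracts its position from its recorded height and obtains $y$. It computes the addresses that would arise if $\rho=x_0$ and $f_i(\alpha_i)=x_i$ for every $i$. In the first layer, it uses $K+1$ hard heads to read the root and the entries at those addresses, and checks all $K+1$ equalities. By induction on $i$, exactly one worker passes, namely the one holding the true chain. In the second layer, the last position attends to that worker and outputs $x_K$.

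This reader has constant head dimension and precision $O(\log n)$. Any Transformer that runs it answers every instance. If that Transformer has at most $K$ layers, pad it with idle layers and apply Lemma 9. Its bandwidth is at least $B+1>R^{1/(5K^2)}/(16K\cdot8^K)$, which proves Theorem 4.

**The corollary.** Suppose the reach $R$ is not polylogarithmic, so that $\theta=\log R/\log\log n$ tends to infinity along a subsequence. On that subsequence, take the reader of Theorem 4 with $K=\lfloor\theta^{1/4}\rfloor$. It has two layers and polylogarithmic size. Any constant depth is eventually at most $K$, and running the reader at that depth requires

$$\log(\text{size})\ge\tfrac15\theta^{1/2}\log\log n-O(\theta^{1/4}).$$

The size is therefore not polylogarithmic, and the rule is not snapshot-free.

The $R$-buffered stack has reach $\min(R,\lfloor n/3\rfloor-1)$, so this argument and Proposition 5 give the equivalence.

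A queue has reach $\lfloor n/3\rfloor-1$. Take $K=\lfloor\gamma\log^{1/3}n\rfloor$ for a sufficiently small constant $\gamma>0$. Theorem 4 then requires size $2^{\Omega(\log^{1/3}n)}$ at every depth up to $K$. ∎

### D.4 Exact softmax and binary symbols

**Exact softmax.** Suppose heads compute normalized softmax over the reals and round each output coordinate monotonically to one of $2^{O(p)}$ values. Only the second record in Lemma 9 changes.

Fix the first record, a node, and the setting without its first component. An unrounded output coordinate is $(W+W')/(Z+Z')$. Here $(W,Z)$ depends only on the front, and $(W',Z')$ takes one of at most $X$ fixed values. All the rounded results are determined by the position of $(W,Z)$ relative to $X2^{O(p)}$ lines in the plane. An arrangement of $m$ lines has $O(m^2)$ faces of all dimensions, and $X\le n\le2^p$. Recording the face takes $O(p)$ bits per coordinate, so Theorems 2 and 4 still hold.

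**Binary symbols.** The readers above use an alphabet of size $n^{O(1)}$. For a binary version of Theorem 4, write each table value and the root in $\lceil\log X\rceil$ bits. Use $0$ for dummies, workers and "?", and place a single $1$ before the payload. The payload and $|Y|$ dummies still fit within $g^{5K^2}$ entries.

One additional reader layer locates the first $1$, which gives every worker both $y$ and its own index. The checks then use $O(K\log n)$ heads. In Lemma 9, the first record grows by a factor of at most $\lceil\log R\rceil$. Theorem 4 therefore holds for a three-layer binary reader of size $O(K\log^2n)$, with the lower bound divided by $\lceil\log R\rceil$.
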